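# A Factorization Approach for Bounding the Truncation Error of Poisson-Gaussian Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Likelihood computations under Poisson-Gaussian noise involve series which have to be truncated. Jezierska, Chaux, Pesquet, Talbot and Engler selected a summation window by means of the Lambert W function, and bounded the resulting error by a Gaussian tail. We give a short proof of their bound under the same assumptions, namely a positive Poisson intensity, scale parameter, Gaussian variance and window parameter $\Delta$. Up to a common constant, each term of the series is exactly a Poisson probability times a Gaussian weight. Since the probabilities add up to one, it suffices to bound the weight outside the window. This yields a strictly smaller bound, without Stirling's formula, without a study of the maximum of the terms, and without comparing sums with integrals. As a by-product, the relative truncation error of the series summed from index zero is at most $e^{-\Delta^2/2}$.

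## 1 Introduction

Many imaging devices count photons and then read the count through noisy electronics. Their output is commonly described as the sum of a scaled Poisson variable and a Gaussian one, for example in astronomy [2] and fluorescence microscopy [1]. The density of such an observation is an infinite series, so that methods based on the exact likelihood need a truncation rule with a guaranteed accuracy.

Such a rule was provided by Jezierska *et al.* [1] as part of an Expectation-Maximization (EM) algorithm. Their error bound [1, Proposition A.2] is the principal mathematical statement of that paper. Its proof first majorizes the terms through Stirling's formula and locates the maximum of the majorant. It then derives a Gaussian envelope from the concavity of the logarithm, and compares each of the two tails with an integral. This type of truncation was later employed in image restoration [3, 4]. The same series arises in statistical physics, where Dobush and Shpot [5] gave an asymptotic formula involving the same Lambert point. We are not aware of an earlier proof of the bound by a different argument.

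Our approach is to keep the factorial, which makes the series sum itself. The underlying device is the classical exponential change of measure of saddlepoint analysis [6]. The closest use of it that we know is due to Asmussen, Jensen and Rojas-Nandayapa [7, Section 4.1]. They employ the Lambert function to write a tilted lognormal density as a multiple of a gamma density times a weight not exceeding one. The expansion of a square on which we rely also occurs in [1], where it is applied to the Stirling majorant. Our contribution is the observation that, applied to the exact terms, it reduces the truncation bound to the fact that a Poisson law has mass one.

Section 2 states the problem, and Section 3 contains the complete proof. Section 4 gives two complements concerning the EM algorithm: a relative error bound, and a direct proof of the only other proposition of [1]. The old and new bounds are compared numerically in Section 5, and conclusions are drawn in Section 6.

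## 2 Problem

Let $r\in\mathbb R$ be an observed value of

$$R=\alpha Q+W,\qquad Q\sim\mathcal P(v),\qquad W\sim\mathcal N(c,\sigma^2),$$

where $Q$ and $W$ are independent, $\alpha,\sigma,v\in(0,+\infty)$ and $c\in\mathbb R$. In [1], the intensity at location $s$ and time $t$ is $v=u_se^{-k_st}$. These indices play no role in the bound, and we drop them.

Fix a shift $d\in\mathbb N=\{0,1,\dots\}$ and set

$$h=\frac\alpha\sigma,\qquad m=\frac{r-c}{\alpha}-d,\qquad G(\tau)=v^{\tau+d}\,e^{-h^2(\tau-m)^2/2}\quad(\tau\in\mathbb R). \tag{1}$$

The terms of the series, and the auxiliary function in which the bound of [1] is expressed, are

$$\Pi(q)=\frac{G(q)}{q!}\quad(q\in\mathbb N),\qquad \widehat\Pi(\tau)=\frac{G(\tau)}{\sqrt{2\pi}\,\tau^\tau e^{-\tau}}\quad(\tau>0). \tag{2}$$

For $x>0$, let $\mathsf W(x)$ be the positive solution of $we^w=x$. Given $\Delta>0$, the center and the ends of the summation window are

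$$q^*=\frac1{h^2}\mathsf W\big(h^2v\,e^{h^2m}\big),\qquad q^-=\Big\lfloor q^*-\frac\Delta h\Big\rfloor,\qquad q^+=\Big\lceil q^*+\frac\Delta h\Big\rceil. \tag{3}$$

The statement to be proved [1, Proposition A.2] is

$$0\le\sum_{q=1}^{+\infty}\Pi(q)-\sum_{q=\max(1,q^-)}^{q^+}\Pi(q)\le\sqrt{2\pi}\,\frac\sigma\alpha\,\widehat\Pi(q^*)\Big(1-\operatorname{erf}\frac{\Delta}{\sqrt2}\Big), \tag{4}$$

where $1-\operatorname{erf}(\Delta/\sqrt2)=\sqrt{2/\pi}\int_\Delta^{+\infty}e^{-x^2/2}\,dx$.

## 3 Factorization approach

### 3.1 Proof of the error bound

Set $K=\sqrt{2\pi}\,\widehat\Pi(q^*)$, and let $p(q)=e^{-q^*}(q^*)^q/q!$ be the Poisson distribution with mean $q^*$.

**Lemma 3.1** *For every $q\in\mathbb N$,*

$$\Pi(q)=K\,p(q)\,e^{-h^2(q-q^*)^2/2}. \tag{5}$$

*Proof.* The definition of $q^*$ reads $v\,e^{h^2(m-q^*)}=q^*$. Expanding the square in (1) therefore gives, for every $z\in\mathbb R$,

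$$\frac{G(q^*+z)}{G(q^*)}=\big(v\,e^{h^2(m-q^*)}\big)^z e^{-h^2z^2/2}=(q^*)^z e^{-h^2z^2/2}. \tag{6}$$

Take $z=q-q^*$, substitute $G(q^*)=K(q^*)^{q^*}e^{-q^*}$, and divide by $q!$. □

**Proposition 3.2** *Let $\alpha,\sigma,v,\Delta>0$, $r,c\in\mathbb R$ and $d\in\mathbb N$. Let $\mathcal O=\mathbb N\setminus[q^-,q^+]$ be the set of indices outside the window. Then*

$$\sum_{q\in\mathcal O}\Pi(q)\;\le\;K\,e^{-(\Delta+h)^2/2}\;<\;\frac Kh\Big(1-\operatorname{erf}\frac\Delta{\sqrt2}\Big). \tag{7}$$

*In particular, (4) holds.*

*Proof.* An integer $q\in\mathcal O$ satisfies $q\le q^--1$ or $q\ge q^++1$, so that $h|q-q^*|\ge\Delta+h$. The first inequality now follows from (5) and $\sum_{q\in\mathbb N}p(q)=1$.

For the second one, let $x\ge0$ and $y=h(x+h)$. Since $(x+h)^2\ge x^2+y$ and $ye^{-y/2}\le2/e$,

$$h\,e^{-(\Delta+h)^2/2}=\int_\Delta^{+\infty}h(x+h)\,e^{-(x+h)^2/2}\,dx\le\frac2e\int_\Delta^{+\infty}e^{-x^2/2}\,dx,$$

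and $2/e<\sqrt{2/\pi}$ because $2\pi<e^2$.

Finally, the difference in (4) is the sum of the positive terms $\Pi(q)$ over $\mathcal O\setminus\{0\}$, and the right-hand sides of (4) and (7) coincide. □

### 3.2 Relation to the original argument

The proof of (4) is now complete. Its only integral serves to convert the sharper bound in (7) into the form given in [1].

The original argument passes through [1, Lemma A.1], which we have not used. That lemma can be read off from (6) as well. For $\tau>0$ and $\rho=q^*/\tau$, we have

$$\widehat\Pi(\tau)=\widehat\Pi(q^*)\,\big(\rho e^{1-\rho}\big)^\tau e^{-h^2(\tau-q^*)^2/2}\le\widehat\Pi(q^*)\,e^{-h^2(\tau-q^*)^2/2},$$

which is the computation of [1] in multiplicative form. Thus $q^*$ is the unique maximizer of $\widehat\Pi$. Stirling's inequality $q!\ge\sqrt{2\pi}\,q^qe^{-q}$ then gives the same envelope for $\Pi(q)$ when $q\ge1$.

In view of (5), using this envelope amounts to replacing every probability $p(q)$ by the constant $1/\sqrt{2\pi}$, after which two Gaussian tails remain to be summed. Bounding the Gaussian factor instead leaves only probabilities to be summed, and handles both tails and the index $q=0$ at once.

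## 4 Complements on the EM algorithm

### 4.1 Accuracy of the conditional means

Write $\Sigma_d=\sum_{q\in\mathbb N}\Pi(q)$ for the full series with shift $d$, and $\widetilde\Sigma_d$ for its restriction to the corresponding window $\max(0,q^-)\le q\le q^+$. By Bayes' rule, the quantities needed in the expectation step are

$$\mathsf E[Q\mid R=r]=\frac{\Sigma_1}{\Sigma_0},\qquad \mathsf E[Q^2\mid R=r]=\frac{\Sigma_1+\Sigma_2}{\Sigma_0}. \tag{8}$$

The accuracy of these ratios depends on relative errors, which the factorization also controls.

**Proposition 4.1** *Under the assumptions of Proposition 3.2, and with $\varepsilon=e^{-\Delta^2/2}$,*

$$(1-\varepsilon)\,\Sigma_d\le\widetilde\Sigma_d\le\Sigma_d .$$

*Consequently, truncating the series in (8) multiplies each ratio by a factor lying in $[1-\varepsilon,(1-\varepsilon)^{-1}]$.*

*Proof.* Let $n=\lfloor q^*\rfloor$, so that $q^-\le n\le q^+$. Slide the two tails toward the center by the injection $\phi\colon\mathcal O\to\mathbb N$ defined by

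$$\phi(q^++1+j)=n+1+j\quad(j\ge0),\qquad \phi(q^--1-j)=n-j\quad(0\le j<q^-).$$

Since $p(q)/p(q-1)=q^*/q$, the sequence $p$ is nondecreasing up to $n$ and decreasing afterwards. Hence $p(q)\le p(\phi(q))$ for $q\in\mathcal O$. In both tails we also have

$$|q-q^*|\ge\frac\Delta h+1+j\ge\frac\Delta h+|\phi(q)-q^*|.$$

By (5), $\Pi(q)\le\varepsilon\,\Pi(\phi(q))$. Summing over $\mathcal O$ yields $0\le\Sigma_d-\widetilde\Sigma_d\le\varepsilon\Sigma_d$. The last assertion follows by taking $d=0,1,2$. □

For the value $\Delta=5$ recommended in [1], truncation thus causes a relative error below $3.8\times10^{-6}$ in both conditional means, whatever the observation and the admissible parameters.

### 4.2 Uniqueness of the decay rate update

Consider $T\ge2$ observations at one location. Let $e_1,\dots,e_T$ be the conditional means of the counts, which are positive by (8), and set

$$A=\sum_{t=1}^Te_t,\qquad \mu=\frac1A\sum_{t=1}^Tt\,e_t\in(1,T).$$

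With $x=e^{-k}$, the update equation for the decay rate $k$ [1, Eq. (13)] is $\sum_t t\,x^{t-1}/\sum_t x^{t-1}=\mu$, the two sums being written there in closed form. Equivalently, $x$ is a root of

$$g(x)=A\sum_{t=1}^T(t-\mu)\,x^{t-1}.$$

The uniqueness of the positive root is obtained in [1, Proposition 4.1] from Descartes' rule of signs. The standard device of dividing by a power of $x$ proves it directly, and also locates the root.

**Proposition 4.2** *If $T\ge2$ and $e_1,\dots,e_T>0$, then $g$ has exactly one positive root. This root lies in $(0,1)$, and so corresponds to a positive decay rate, if and only if $\mu<(T+1)/2$.*

*Proof.* On $(0,+\infty)$, every term of

$$A^{-1}x^{1-\mu}g(x)=\sum_{t=1}^T(t-\mu)\,x^{t-\mu}$$

is continuous and nondecreasing. The first term increases strictly from $-\infty$, and the last one increases to $+\infty$. The sum therefore vanishes exactly once. It does so before $x=1$ if and only if its value at $1$, namely $T\big((T+1)/2-\mu\big)$, is positive. □

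## 5 Numerical comparison

Table 1 evaluates the two bounds in (7), divided by their common factor $K$, for three settings taken from [1]. The gain is largest in the last one, where the scale parameter exceeds the Gaussian standard deviation.

| Setting in [1] | $\alpha$ | $\sigma^2$ | Bound of [1] | New bound |
|---|---|---|---|---|
| Fig. 1(a) | $1$ | $50$ | $4.1\times10^{-6}$ | $1.8\times10^{-6}$ |
| Fig. 1(b) | $9$ | $300$ | $1.1\times10^{-6}$ | $2.4\times10^{-7}$ |
| First macroscopy sequence | $168$ | $64.1^2$ | $2.2\times10^{-7}$ | $2.4\times10^{-13}$ |

Table 1: Rounded values of $h^{-1}\big(1-\operatorname{erf}(\Delta/\sqrt2)\big)$ and $e^{-(\Delta+h)^2/2}$ for $\Delta=5$.

## 6 Conclusions

The Lambert point $q^*$ is both the mean of a Poisson law and the center of a Gaussian weight whose product gives the terms of the Poisson-Gaussian series, up to the constant $K$. The truncation bound of [1] follows from this identity in a few lines, with the same window and over the same range of parameters, and in the sharper form $Ke^{-(\Delta+\alpha/\sigma)^2/2}$. The identity also shows that the relative truncation error in the expectation step can be controlled through $\Delta$ alone.
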